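# Discretizing Embedded Trajectory Optimization: A Hidden Constraint That Survives Mesh Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embedded methods solve a trajectory optimization problem on a manifold in the ambient Euclidean space, relying on the dynamics to keep the state on the manifold. In continuous time the two problems are equivalent. We ask which problem the *discretized* embedded formulation solves as the time step vanishes. When the goal is not transversal to the manifold, for instance when it is a point, the answer is in general a different problem. It lives on the normal bundle and requires the control to cancel the leading-order drift of the integrator. We identify this limit for general one-step schemes, prove convergence under a regularity condition, and find the goal tolerance at which the original problem is recovered. For a minimum-energy quaternion slew discretized by the classical fourth-order Runge–Kutta method, we characterize the limiting cost exactly. It exceeds the true optimum by at least 50%, however small the slew.

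## I. Introduction

Robots and spacecraft are often modeled in redundant coordinates, such as unit quaternions, so that the state evolves on a submanifold $M\subseteq\mathbb R^N$. Bonalli, Bylard, Cauligi, Lew and Pavone [1] use the fact that hard enforcement of the dynamics makes the constraint $x\in M$ unnecessary. Their embedded sequential convex programming method (E-SCP) drops this constraint and works in $\mathbb R^N$. The analysis is in continuous time, and it is argued in [1, Sec. III-D] and [2, Remark 3.4] that the guarantees transfer to any discretization scheme.

The formal hypotheses of [1] make the goal transversal to $M$. However, its spacecraft example prescribes every ambient coordinate of the final state, as is common in practice. The surplus equations are redundant in continuous time. After discretization, they require the accumulated drift off $M$ to be zero. Refining the mesh multiplies these equations by a small number, but does not remove them.

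Parts of this difficulty are known. Classical error estimates, such as [3], concern nondegenerate problems, and general approximation results relax the endpoint constraints [4], [5]. Gros and Zanon [6] show that invariants destroy constraint qualifications in periodic problems, and they give reformulations that restore them. Drift and redundancy also motivate the methods of [7], [8]. Closest to this paper, Sharma, Goh, Açıkmeşe and Djeumou [9] study rocket landing on a fixed 15-node mesh. They find numerically that quaternion drift leads to suboptimal solutions when the solver tolerance is tighter than the drift. To our knowledge, the limit of such distorted problems under mesh refinement has not been identified.

*Statement of Contributions:* The contribution of this paper is threefold.

1. We identify the limit problem and the sharp threshold on the goal tolerance (Theorem 2). Its feasibility conclusion applies to every feasible discrete solution, whichever solver produced it.
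2. We show that no order of accuracy replaces exact preservation of $M$. Every Runge–Kutta method has arbitrarily large finite optimality gaps that persist on all meshes (Corollary 2 and Proposition 3).
3. We characterize the limiting cost of the classical fourth-order method (RK4) on a rest-to-rest slew from the spacecraft example of [1] (Theorem 4). It is at least $3/2$ times the true cost.

Our tools are classical: the leading-error equation of one-step methods [10, Sec. II.8], relaxed controls, and chattering combined with Brouwer's theorem [11], [12]. We treat a single terminal goal and zero-order-hold controls. The general upper bound needs a regularity condition, while the lower bound and Theorem 4 do not.

*Structure of the Paper:* Section II defines the problems, and Section III gives the general results. Section IV treats RK4, Section V discusses other schemes, and Section VI concludes. The longer proofs are in the Appendix.

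*Notation:* Near $M$, let $\pi$ be the nearest-point projection and set $\eta(x)=x-\pi(x)$. For $x\in M$, the matrix $P_x=D\eta(x)$ is the orthogonal projector onto the normal space. We write $a_+=\max\{a,0\}$ and $\inf\emptyset=+\infty$.

## II. Problem Formulation and Lifting to the Normal Bundle

We recall the embedded problem in Section II-A, discretize it in Section II-B, and define its limit in Section II-C.

### A. Embedded Trajectory Optimization

Let $M$ be a smooth closed submanifold of $\mathbb R^N$. Let $F(x,u)=F_0(x)+\sum_i u^iF_i(x)$, where the $F_i$ are smooth vector fields on $\mathbb R^N$ tangent to $M$. Let $L(x,u)=\|u\|_R^2+u\cdot\ell(x)+g(x)$ be smooth, with $R$ positive definite. The Optimal Control Problem (**OCP**) is

$$
V=\min\int_0^T L(x,u)\,dt,\qquad \dot x=F(x,u),\quad u(t)\in U,\quad x(0)=\bar x_0\in M,\quad x(T)\in Z .
$$

We make the following assumptions.

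- $(A_1)$ The set $U$ is compact and convex, all trajectories from $\bar x_0$ stay in one compact set on $[0,T]$, and (**OCP**) is feasible.
- $(A_2)$ The goal $Z\subseteq\mathbb R^N$ is closed and is a submanifold near $M\cap Z$. The intersection is clean, that is, $M\cap Z$ is a submanifold with tangent spaces $T_xM\cap T_xZ$.

For $x\in M\cap Z$, let $Q_x$ be the orthogonal projector onto the *excess space*

$$E_x=(T_xM+T_xZ)^\perp .$$

A transversal goal has $Q_x=0$, and a point goal has $Q_x=P_x$.

Our running example is the attitude part of the spacecraft problem in [1], with identity inertia and no obstacles:

$$
(\mathbf{Ex})\quad
\begin{cases}
\min\displaystyle\int_0^1|u|^2dt,\qquad \dot q=\tfrac12\,qw,\quad \dot w=u,\\[4pt]
(q,w)(0)=(1,0),\qquad (q,w)(1)=(\exp(\theta e/2),0).
\end{cases}
$$

Here $M=S^3\times\mathbb R^3\subseteq\mathbb R^7$, vectors are identified with imaginary quaternions, $e$ is a unit vector, and $0<\theta\le\pi$ is the slew angle.

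### B. Discretizing the Embedded Problem

Let $\tau=T/K$ and $t_j=j\tau$. A one-step scheme is a map $\Phi_\tau(x,u)=x+\tau F(x,u)+O(\tau^2)$ that is smooth in $(\tau,x,u)$ near $\tau=0$. All consistent Runge–Kutta methods, explicit or implicit, qualify. The Discretized Problem (**DOCP**)$_\tau$ is

$$
V_\tau=\inf_{u\in U^K}\ \tau\sum_{j=0}^{K-1}L(x_j,u_j),\qquad x_{j+1}=\Phi_\tau(x_j,u_j),\quad x_0=\bar x_0,\quad \operatorname{dist}(x_K,Z)\le\varepsilon_\tau .
$$

The exact goal corresponds to $\varepsilon_\tau=0$. If discretized E-SCP converges with hard dynamics and a hard goal, its limit is feasible for this problem.

- $(A_3)$ For some integer $p\ge1$ and all $(x,u)\in M\times U$,
$$\eta(\Phi_\tau(x,u))=\tau^{p+1}b(x,u)+O(\tau^{p+2}).\tag{1}$$
Moreover, $\varepsilon_\tau\to0$ and $\varepsilon_\tau/\tau^p\to r\in[0,\infty]$.

A scheme of order $p$ satisfies (1). The informative choice is the largest valid $p$, which may exceed the order. For the explicit Euler scheme, $p=1$ gives $b=-\frac12\mathrm{II}(F,F)$, where $\mathrm{II}$ is the second fundamental form of $M$.

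### C. The Limit Problem on the Normal Bundle

Since $b$ is generally nonlinear in $u$, fast oscillations of the control affect the drift. We therefore use the set $\mathcal R$ of *relaxed controls*, which are measurable families $\mu=(\mu_t)$ of probability measures on $U$. In the weak-\* topology, $\mathcal R$ is compact and metrizable, and ordinary controls are dense in it [11, Ch. IV]. We write $\varphi(x,\mu_t)=\int\varphi(x,u)\,d\mu_t(u)$.

Set $A(x,u)=\partial_x\big(D\eta(x)F(x,u)\big)$. To $\mu\in\mathcal R$ we associate the cost $J(\mu)=\int_0^TL(x,\mu_t)\,dt$ and the system

$$
\dot x=F(x,\mu_t),\qquad \dot\nu=A(x,\mu_t)\nu+b(x,\mu_t),\qquad (x,\nu)(0)=(\bar x_0,0).\tag{2}
$$

**Lemma 1 (Drift Lemma).** *Let $\tau\to0$, and let step controls $u_\tau\in U^K$ converge to $\mu$ in $\mathcal R$. Then their discrete costs converge to $J(\mu)$, and*

$$\max_j|x_j-x(t_j)|\to0,\qquad \max_j|\tau^{-p}\eta(x_j)-\nu(t_j)|\to0 .$$

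*Proof.* The statements about $x_j$ and the cost follow from consistency, Gronwall's inequality, and continuous dependence on relaxed controls. For the drift, write

$$\Psi_\tau(x,u):=\eta(\Phi_\tau(x,u))-\eta(x)=\tau D\eta(x)F(x,u)+\tau^2\varrho(\tau,x,u),$$

with $\varrho$ smooth. Let $y_j=\pi(x_j)$. By (1), $\Psi_\tau(y_j,u_j)=\tau^{p+1}(b(y_j,u_j)+o(1))$. Since $x_j-y_j=\eta(x_j)\to0$, the mean value theorem gives

$$\Psi_\tau(x_j,u_j)-\Psi_\tau(y_j,u_j)=\tau\big(A(y_j,u_j)+o(1)\big)\eta(x_j).$$

Thus $\nu_j=\tau^{-p}\eta(x_j)$ satisfies, uniformly in $j$,

$$\nu_{j+1}=\nu_j+\tau\Big[\big(A(x(t_j),u_j)+o(1)\big)\nu_j+b(x(t_j),u_j)+o(1)\Big].$$

By Gronwall's inequality, the linear interpolants of $(\nu_j)$ are bounded and uniformly Lipschitz. Weak-\* convergence shows that every uniform limit solves the integral form of (2), whose solution is unique. ∎

In particular, $\nu(t)$ is normal to $M$ at $x(t)$. We have $A\nu=\dot P\nu+P\,\partial_xF\,\nu$ and $P\dot PP=0$, so the normal part of the drift equation is $P\dot\nu=P\,\partial_xF\,\nu+b$.

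The Normal-Bundle Problem (**NOCP**)$_r$ is

$$
W(r)=\inf\big\{J(\mu):\ \mu\in\mathcal R,\ \ x(T)\in Z,\ \ |Q_{x(T)}\nu(T)|\le r\big\}.\tag{3}
$$

By compactness, the infimum is attained when it is finite. We call the last condition in (3) the *hidden constraint*. For $r=0$ it consists of $\dim E_{x(T)}$ equations, none of which involves the step size.

## III. Theoretical Guarantees

Section III-A shows that (3) is the limit of the discretized problems. Section III-B determines when this limit agrees with (**OCP**).

### A. Convergence to the Normal-Bundle Problem

Near a point of a clean intersection, there are coordinates in which $M$ and $Z$ are both coordinate subspaces [13, App. C.3]. Let $G_2$ collect the coordinates that vanish on both, and let $G_1$ collect those that vanish only on $Z$. Locally, $Z=\{G_1=0,\ G_2=0\}$ and $G_2|_M=0$. After replacing $(G_1,G_2)$ by $(G_1-CG_2,\ BG_2)$, with $B,C$ smooth matrices and $B$ invertible, we may assume

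$$DG_1(z)Q_z=0,\qquad |DG_2(z)v|=|Q_zv|\qquad(z\in M\cap Z,\ v\in\mathbb R^N).\tag{4}$$

Let $\mu$ satisfy $x(T)\in Z$, and choose such maps near $x(T)$. Define the endpoint map and its convex set of first variations by

$$
\Gamma(\mu)=\big(G_1(x(T)),\ DG_2(x(T))\nu(T)\big),\qquad
\mathcal K(\mu)=\Big\{\tfrac{d}{dh}\big|_{0^+}\Gamma\big(\mu+h(\mu'-\mu)\big):\ \mu'\in\mathcal R\Big\}.
$$

We call $\mu$ *regular* if $0$ is interior to $\mathcal K(\mu)$. We call it *normal* if $0$ is interior to the projection of $\mathcal K(\mu)$ onto the first component. Normality is the usual absence of abnormal Pontryagin multipliers for the problem posed on $M$.

**Theorem 2 (Limit Theorem).** *Assume $(A_1)$–$(A_3)$ and let $\tau\to0$.*

1. *Every sequence of feasible controls for (**DOCP**)$_\tau$ has a subsequence that converges, together with its states and costs, to a feasible control for (**NOCP**)$_r$. Hence $\liminf V_\tau\ge W(r)$.*
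2. *Let $\mu$ be feasible for (**NOCP**)$_r$. Suppose that it is regular, or that it is normal and $|Q\nu(T)|<r$. Then (**DOCP**)$_\tau$ has feasible controls for all small $\tau$, and they can be chosen to converge to $\mu$. If some minimizer of (3) satisfies this hypothesis, then $V_\tau\to W(r)$ and all limit points of discrete minimizers solve (3).*
3. *We have $W(r)\ge V$, with equality if and only if some optimal control of (**OCP**) satisfies $|Q\nu(T)|\le r$.*

The proof is in Appendix A. If (**OCP**) has a unique optimal control, and it is normal, the theorem gives a sharp threshold. Let $r^*=|Q\nu(T)|$ along that control. Then $V_\tau\to V$ for $r>r^*$, while $\liminf V_\tau>V$ for $r<r^*$.

### B. When the Original Problem Is Recovered

**Corollary 1 (Consistency).** *Suppose that (**OCP**) has a normal optimal control. Then $V_\tau\to V$ in each of the following cases: (a) $Z$ is transversal to $M$; (b) $r=\infty$; (c) $\Phi_\tau$ maps $M\times U$ into $M$.*

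*Proof.* In case (a), $G_2$ has no components, so normal controls are regular. Case (b) is the second alternative in Theorem 2(2). In case (c), the construction in Appendix A for normal controls gives $G_1(x_K)=0$. Since $x_K\in M$, this means $x_K\in Z$. ∎

Case (a) confirms the claim of [1] for optimal values under its transversality hypothesis, given normality. For exact point goals the situation is different.

**Corollary 2 (Inconsistency at Every Order).** *Suppose that $b(\bar x_0,u_0)\ne0$ for some $u_0\in U$. Take $L=|u-u_0|^2$ and $\varepsilon_\tau=0$, and let $Z$ be the point reached at time $T$ with the constant control $u_0$. For every sufficiently small $T$, we have $\liminf V_\tau>V=0$.*

*Proof.* The unique optimal control is $u_0$, and along it $\nu(T)=Tb(\bar x_0,u_0)+O(T^2)\neq0$. Apply parts 1 and 3 of Theorem 2. ∎

For analytic $M$ and $F$ and a Runge–Kutta method, the map $\tau\mapsto\eta(\Phi_\tau(x,u))$ is analytic. Hence either the method preserves $M$ exactly, or Corollary 2 applies for some $p$ and some initial point.

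It is classical that no Runge–Kutta method conserves all polynomial invariants [14, Ch. IV]. This can be turned into an arbitrarily large optimality gap without losing feasibility.

**Proposition 3.** *For every consistent Runge–Kutta method there is an integer $p$ with the following property. For each $\lambda>0$, some fully actuated minimum-energy problem on a polynomial surface in $\mathbb R^3$, with an exact point goal, satisfies*

$$V=1,\qquad 1+2^{1-p}\lambda^2\le V_\tau\le1+\lambda^2\quad\text{for all }K\ge2 .$$

*Proof.* Let $\gamma_i$ be the weights and $c_i$ the row sums of the Butcher matrix. No finite quadrature rule is exact for all polynomials, so there is a least $p\ge1$ with $C_p:=(p+1)\sum_i\gamma_ic_i^p-1\ne0$. Put

$$f(y)=y_1^{p-1}(y_2^2-\lambda^2y_1^2),\qquad M=\{z=f(y)\},\qquad \dot y=u,\quad \dot z=Df(y)u .$$

Take $U=[0,2]\times[-2\lambda,2\lambda]$, $T=1$ and $L=|u|^2$, and steer the origin to $(1,0,-\lambda^2)$. The optimal control is $(1,0)$, so $V=1$.

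The polynomial $s\mapsto f(y+su)$ has degree at most $p+1$, and its coefficient of $s^{p+1}$ is $f(u)$. Each step therefore changes $z-f(y)$ by exactly $C_p\tau^{p+1}f(u_j)$. Writing $\langle\cdot\rangle$ for the mean over the steps, feasibility means $\langle u\rangle=(1,0)$ and $\langle f(u)\rangle=0$. By Jensen's inequality, $\langle u_1^2\rangle\ge1$ and

$$2^{p-1}\langle u_2^2\rangle\ge\langle u_1^{p-1}u_2^2\rangle=\lambda^2\langle u_1^{p+1}\rangle\ge\lambda^2 .$$

For the upper bound, take $u_1\equiv1$ and let $u_2$ alternate in sign with $\langle u_2^2\rangle=\lambda^2$, using one zero entry if $K$ is odd. ∎

## IV. The Cost of RK4 on the Running Example

We now apply RK4 to (**Ex**). Appendix B shows that $p=5$ and

$$
b=\frac{\beta(w,u)}{4608}\,(q,0),\qquad \beta(w,u)=|w\times u|^2-3(w\cdot u)^2-\tfrac12|w|^6 .\tag{5}
$$

Since $\partial_xF\cdot(q,0)$ is tangent to $M$, the hidden constraint reads $\big|\int_0^1\beta\,dt\big|\le4608\,r$. Rotation about a fixed axis makes $\beta\le0$, so RK4 shrinks the quaternion. Only torque perpendicular to $w$ can restore its norm, and that torque costs energy.

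Let $\mathcal S_\theta$ be the set of speed profiles $\rho\in H^1_0(0,1)$ with $\rho\ge0$ and $\int_0^1\rho=\theta$. Define

$$
\mathcal D(\rho)=\int_0^1\big(3\rho^2\dot\rho^2+\tfrac12\rho^6\big)dt,\qquad
\mathcal E_r(\rho)=\int_0^1\dot\rho^2dt+\frac{\big(\mathcal D(\rho)-4608\,r\big)_+}{\|\rho\|_\infty^2}.
$$

**Theorem 4 (RK4 Gap).** *Discretize (**Ex**) by RK4, with $U=\mathbb R^3$ and $\varepsilon_\tau/\tau^5\to r\in[0,\infty)$. Then $V=12\theta^2$, whereas*

$$\lim_{\tau\to0}V_\tau=\min_{\rho\in\mathcal S_\theta}\mathcal E_r(\rho).$$

*This limit equals $V$ if and only if*

$$r\ge r^*:=\frac1{4608}\Big(\frac{648}{35}\theta^4+\frac{1944}{1001}\theta^6\Big).$$

*For the exact goal,*

$$\frac32\ \le\ \lim_{\tau\to0}\frac{V_\tau}{V}\ \le\ \frac{59}{35}+\frac{72}{1001}\,\theta^2 .\tag{6}$$

The proof is in Appendix B. The near-optimal controls constructed there rotate about $e$ and add a burst of transverse chattering near peak speed, where restoring the norm is cheapest. Torque bounds can only increase $V_\tau$. Hence $\liminf V_\tau\ge\frac32V$ for every $U$ that contains the values of the true optimal control.

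## V. Discussion

### A. Other Schemes and Extensions

The outcome for (**Ex**) with an exact goal depends strongly on the scheme.

- **Explicit Euler** multiplies $|q|^2$ by $1+\tau^2|w_j|^2/4$ at each step. The slew is infeasible on every mesh.
- **The trapezoidal rule**, used in the experiments of [1], conserves $|q|^2(1+\tau^2|w|^2/16)$. This imposes nothing on a rest-to-rest slew. It makes a point goal infeasible whenever the initial and final angular speeds differ.
- **The implicit midpoint rule** conserves $|q|$, so there is no hidden constraint.

The outcome also depends on how the dynamics are extended off $M$. Add the stabilizing term $k(1-|q|^2)q$, with $k>0$, to $\dot q$. This leaves (**OCP**) unchanged. A midpoint step from $M$ now gives $|q_+|^2=1+k\tau^3|w|^2/8+O(\tau^4)$, so the radial drift obeys $\dot\nu=-2k\nu+k|w|^2/16$. Thus $\nu(1)>0$ for every slew. By Theorem 2(1), for compact $U$ the stabilized problem is infeasible on all sufficiently fine meshes.

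### B. Practical Scale and Remedies

The gap appears when constraints are enforced more accurately than $r^*\tau^p$. For a half turn with RK4, $r^*\approx0.8$, so this asymptotic threshold is about $2.5\times10^{-7}$ at $K=20$. A fixed solver tolerance therefore hides the effect on very fine meshes.

Corollary 1 justifies three remedies: scaling the tolerance, using a scheme that preserves $M$, or making the goal transversal. The last is in the spirit of [6]. It suffices to replace a point goal $\bar x_f$ by a small closed disk through $\bar x_f$ normal to $M$, which is a convex constraint.

## VI. Conclusions

Embedding leaves an optimal control problem unchanged, but can change the limit of its discretizations. Each goal equation that is redundant on the manifold becomes a constraint on the integrator's drift, and its cost can remain of order one.

Several questions remain open. These include intermediate waypoints, higher-order control holds, and a general upper bound when no minimizer of (3) is regular. In the last case, later terms of (1) may matter.

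## Appendix

### A. Proof of Theorem 2

We first compare the discrete and limiting endpoint conditions. We then construct feasible discrete controls by a fixed-point argument.

**Step 1: Endpoint estimates.** Let $x\to z^*\in M\cap Z$. Let $z$ be a nearest point of $Z$ to $x$, and put $v=x-z$, so that $v\perp T_zZ$. Then $G_i(x)=DG_i(z^*)v+o(|v|)$, and (4) gives

$$|G_2(x)|\le(1+o(1))\operatorname{dist}(x,Z).\tag{7}$$

By (4) and a dimension count, $\ker DG_1(z^*)=T_{z^*}Z\oplus E_{z^*}$. If $G_1(x)=0$, every limit of $v/|v|$ therefore lies in $E_{z^*}$. Hence

$$G_1(x)=0\quad\Longrightarrow\quad\operatorname{dist}(x,Z)\le(1+o(1))\,|G_2(x)|.\tag{8}$$

Define $\Gamma_\tau(u)=\big(G_1(x_K),\ \tau^{-p}G_2(x_K)\big)$. Since $G_2$ vanishes on $M$, we have $G_2(x_K)=\big(DG_2(\pi(x_K))+o(1)\big)\eta(x_K)$. For endpoints in the domain of $(G_1,G_2)$, Lemma 1 yields

$$u_\tau\to\mu\quad\Longrightarrow\quad\Gamma_\tau(u_\tau)\to\Gamma(\mu).\tag{9}$$

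**Step 2: Parts 1 and 3.** By compactness, feasible controls have a subsequence converging to some $\mu$. Lemma 1 gives convergence of the states and costs, and $x(T)\in Z$ because $Z$ is closed. Relations (4), (7) and (9) give $|Q\nu(T)|\le r$. This proves part 1.

The mean $\bar u(t)=\int u\,d\mu_t(u)$ lies in $U$ and generates the same trajectory $x$. Moreover,

$$J(\mu)=J(\bar u)+\int_0^T\!\!\int\|u-\bar u(t)\|_R^2\,d\mu_t(u)\,dt .$$

So every feasible $\mu$ has $J(\mu)\ge V$, with equality exactly when $\mu$ is an ordinary optimal control of (**OCP**). Since a finite $W(r)$ is attained, part 3 follows.

**Step 3: Chattering with parameters.** Given $\mu^0,\dots,\mu^k\in\mathcal R$, we claim that there are continuous maps $\lambda\mapsto u_\tau^\lambda\in U^K$ on the probability simplex such that $u_\tau^\lambda\to\sum_i\lambda_i\mu^i$ uniformly in $\lambda$.

It suffices to reach any prescribed accuracy on finitely many continuous test functions of $(t,u)$, for all small $\tau$. First approximate each $\mu^i$ by an ordinary control $u^i$. Cut $[0,T]$ into $l$ equal cells, and cut each cell into consecutive pieces of relative lengths $\lambda_0,\dots,\lambda_k$. Use $u^i$ on the pieces with index $i$. As $l\to\infty$, the indicator of these pieces tends weakly-\* to $\lambda_i$, uniformly in $\lambda$.

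For fixed $l$, the resulting control depends continuously on $\lambda$ in $L^1$, so these controls form a compact subset of $L^1$. Their averages over the mesh cells lie in $U$, depend continuously on $\lambda$, and converge to them in $L^1$ uniformly in $\lambda$. This proves the claim.

**Step 4: Part 2.** Under the second alternative of the hypothesis, let $\Gamma$, $\Gamma_\tau$ and $\mathcal K$ denote first components only. In either case, $\mathcal K(\mu)$ contains a simplex $\Sigma$ that contains a closed ball of radius $2\delta>0$ about $0$. Let the controls $\mu^i$ generate its vertices, and let $\lambda_i(\zeta)$ be the barycentric coordinates of $\zeta\in\Sigma$. Put

$$\mu^{h,\zeta}=\mu+h\sum_i\lambda_i(\zeta)(\mu^i-\mu).$$

Smooth dependence of (2) on the parameters $h\lambda_i$ gives $\Gamma(\mu^{h,\zeta})=\Gamma(\mu)+h\zeta+O(h^2)$, uniformly on $\Sigma$. For fixed small $h$, Step 3 supplies step controls $u_\tau^{h,\zeta}$ that are continuous in $\zeta$. By (9) and compactness of $\Sigma$, we have $\Gamma_\tau(u_\tau^{h,\zeta})\to\Gamma(\mu^{h,\zeta})$ uniformly in $\zeta$.

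Set $\zeta_0=-\delta\,\Gamma(\mu)/|\Gamma(\mu)|$ if $|Q\nu(T)|=r>0$, and $\zeta_0=0$ otherwise. For $h$ small and then $\tau$ small, the continuous map

$$\zeta\mapsto\zeta+\zeta_0-h^{-1}\big(\Gamma_\tau(u_\tau^{h,\zeta})-\Gamma(\mu)\big)$$

takes values within $\delta$ of $\zeta_0$, and hence in $\Sigma$. By Brouwer's theorem it has a fixed point. There, $\Gamma_\tau=\Gamma(\mu)+h\zeta_0$, and in particular $G_1(x_K)=0$.

If $r=0$, then also $G_2(x_K)=0$, so $x_K\in Z$. If $r>0$, then $\limsup_\tau\tau^{-p}|G_2(x_K)|<r$. Indeed, this quantity equals $r-h\delta$ when $|Q\nu(T)|=r$, and is otherwise at most $|Q\nu(T)|+O(h)$. All limit points of $x_K$ lie in $M\cap\{G_1=0\}=M\cap Z$, so (8) gives $\operatorname{dist}(x_K,Z)\le\varepsilon_\tau$ for small $\tau$.

Finally, $\mu^{h,\zeta}\to\mu$ uniformly in $\zeta$ as $h\to0$. Letting $h$ tend to zero slowly with $\tau$ gives feasible controls converging to $\mu$. The remaining assertions follow from Lemma 1 and part 1. ∎

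### B. Proof of Theorem 4

We compute one step exactly, prove matching lower and upper bounds, and estimate the resulting minimum.

**Step 1: The drift of RK4.** The scheme gives $w_+=w+\tau u$. Put

$$\bar w=w+\tfrac\tau2u,\qquad a=\tfrac\tau2\bar w,\qquad s=\tfrac{\tau^2}4u,\qquad \alpha=|a|^2,\qquad\sigma=|s|^2,\qquad c=a\times s .$$

Then $q_+=qY$, where $Y=1+\frac16(k_1+2k_2+2k_3+k_4)$ and

$$k_1=a-s,\quad k_2=(1+\tfrac12k_1)a,\quad k_3=(1+\tfrac12k_2)a,\quad k_4=(1+k_3)(a+s).$$

Using $a^2=-\alpha$, $as-sa=2c$ and $(a-s)(a+s)=\sigma-\alpha+2c$, we obtain

$$Y=\Big(1-\frac\alpha2+\frac{\alpha(\alpha-\sigma)}{24}\Big)+\Big(1-\frac\alpha6\Big)a+\Big(\frac13-\frac\alpha{12}\Big)c .\tag{10}$$

The three terms are orthogonal, and $|c|^2\le\alpha\sigma$. For $\alpha,\sigma\le1$, it follows that

$$|Y|^2-1=\frac{|c|^2}9-\frac{\alpha\sigma}{12}-\frac{\alpha^3}{72}+O(\alpha^4+\alpha^2\sigma)=\frac{\tau^6}{2304}\,\beta(\bar w,u)+O(\alpha^4+\alpha^2\sigma).\tag{11}$$

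The last equality uses $|\bar w|^2|u|^2=|\bar w\times u|^2+(\bar w\cdot u)^2$. This proves (5).

**Step 2: Lower bound.** Consider feasible discrete controls with bounded cost as $\tau\to0$. Let $u(t)$ be the step control, $w(t)=\int_0^tu$, and $\rho_\tau=|w|$. The cost bound gives

$$\|w\|_\infty=O(1),\qquad \max_j|u_j|=O(\tau^{-1/2}),\qquad \max_j\alpha_j=O(\tau^2),\qquad \sum_j\sigma_j=O(\tau^3).$$

By (11), $\sum_j\big||Y_j|^2-1\big|=O(\tau^5)$, and the remainders in (11) sum to $O(\tau^7)$. On the $j$-th cell, $|w(t)-\bar w_j|=O(\tau^{1/2})$. Replacing $\bar w_j$ by $w(t)$ therefore changes $\beta$ by $O(\tau^{1/2})(1+|u_j|^2)$. Multiplying the factors $|Y_j|$ gives

$$|q_K|=1+\frac{\tau^5}{4608}\Big(\int_0^1\beta(w,u)\,dt+o(1)\Big).$$

Since $|q_K|\ge1-\varepsilon_\tau$, we get $\int\beta\ge-4608\,r-o(1)$. Almost everywhere, $|u|\ge|\dot\rho_\tau|$ and

$$\beta(w,u)=\rho_\tau^2\big(|u|^2-\dot\rho_\tau^2\big)-3\rho_\tau^2\dot\rho_\tau^2-\tfrac12\rho_\tau^6 .$$

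Consequently,

$$\|\rho_\tau\|_\infty^2\int_0^1\big(|u|^2-\dot\rho_\tau^2\big)dt\ \ge\ \big(\mathcal D(\rho_\tau)-4608\,r\big)_+-o(1).\tag{12}$$

By (10), the angle between $q_j$ and $q_{j+1}$ in $\mathbb R^4$ is $|a_j|+O(\tau^2)$. These angles sum to at least $\theta/2-o(1)$, and $\sum_j|a_j|\le\frac12\int\rho_\tau$. Hence $\int\rho_\tau\ge\theta-o(1)$.

Along a subsequence, $\rho_\tau$ converges uniformly, and weakly in $H^1$, to some $\rho\in H_0^1$ with $\rho\ge0$ and $\int\rho\ge\theta$. Both $\int\dot\rho^2$ and $\mathcal D$ are lower semicontinuous under this convergence. By (12), the limit inferior of the costs is at least $\mathcal E_r(\rho)$.

For $\lambda=\theta/\int\rho\le1$, we have $\mathcal D(\lambda\rho)\le\lambda^4\mathcal D(\rho)$, and so $\mathcal E_r(\lambda\rho)\le\mathcal E_r(\rho)$. Thus $\liminf V_\tau\ge\inf_{\mathcal S_\theta}\mathcal E_r$. The same compactness and semicontinuity show that this infimum is attained.

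**Step 3: Upper bound.** The functional $\mathcal E_r$ is $H^1$-continuous on $\mathcal S_\theta$, and rescaled piecewise linear interpolants are dense there. It suffices to show $\limsup V_\tau\le\mathcal E_r(\rho)$ for Lipschitz $\rho\in\mathcal S_\theta$.

Fix $\delta\in(0,1)$ and an interval $I$ on which $\rho^2\ge(1-\delta)\|\rho\|_\infty^2$. Since $\mathcal D(\rho)>0$, we can choose $\kappa>0$ with

$$\Big|\kappa^2\!\int_I\rho^2-\mathcal D(\rho)\Big|\le4608\,r,\qquad \kappa^2\!\int_I\rho^2\le\big(\mathcal D(\rho)-4608\,r\big)_++\delta .$$

Take a unit vector $e'\perp e$. Let $\mu_t^\kappa$ put mass $\frac12$ at each of the points $\dot\rho(t)e\pm\kappa\mathbf 1_I(t)e'$. Restrict the controls to a closed ball of radius $\|\dot\rho\|_\infty+2\kappa+1$, so that $(A_1)$ holds.

The trajectory of $\mu^\kappa$ has $w=\rho e$ and reaches the goal. It satisfies $\int\beta=\kappa^2\int_I\rho^2-\mathcal D(\rho)$, so $\mu^\kappa$ is feasible for (**NOCP**)$_r$. Its cost is

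$$\int_0^1\dot\rho^2+\kappa^2|I|\ \le\ \int_0^1\dot\rho^2+\frac{(\mathcal D(\rho)-4608\,r)_++\delta}{(1-\delta)\|\rho\|_\infty^2}.$$

We check that $\mu^\kappa$ is regular. Otherwise, some nonzero linear functional is nonpositive on $\mathcal K(\mu^\kappa)$. Variations toward $\mu^0$ and $\mu^{2\kappa}$ leave $(q,w)$ unchanged and move $\nu(1)$ in opposite directions. The functional therefore involves only the first component of $\Gamma$.

Next, vary toward the translates of $\mu_t^\kappa$ by $v(t)$, where $\|v\|_\infty\le1$. Writing the variation of $q$ as $\frac12\xi q$ and that of $w$ as $\omega$, we get $\dot\omega=v$ and $\dot\xi=q\omega q^{-1}$. The functional has the form $l_1\cdot\omega(1)+l_2\cdot\xi(1)$, and by the symmetry $v\mapsto-v$ it vanishes for all $v$. Hence

$$l_1+\int_t^1q^{-1}l_2\,q\,dt'=0\qquad\text{for all }t .$$

This forces $l_1=l_2=0$, a contradiction. Theorem 2(2) and Lemma 1 now give $\limsup V_\tau\le J(\mu^\kappa)$. Letting $\delta\to0$ completes the proof of the limit formula.

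**Step 4: The constants.** For $\rho\in\mathcal S_\theta$, we have $\theta=\int(\frac12-t)\dot\rho\,dt$. Thus $\int\dot\rho^2\ge12\theta^2$, with equality only for $\rho^*=6\theta t(1-t)$. Every feasible trajectory of (**Ex**) has $\int|w|\ge\theta$ and $|u|\ge\big|\frac d{dt}|w|\big|$, and $w=\rho^*e$ is feasible. Hence $V=12\theta^2$.

Direct integration gives

$$\mathcal D(\rho^*)=\tfrac{648}{35}\theta^4+\tfrac{1944}{1001}\theta^6,\qquad\|\rho^*\|_\infty=\tfrac32\theta .$$

Since the minimum of $\mathcal E_r$ is attained, it equals $V$ exactly when $\mathcal D(\rho^*)\le4608\,r$. This is the threshold $r^*$. Evaluating $\mathcal E_0(\rho^*)$ gives the upper bound in (6).

For the lower bound, let $\rho\in\mathcal S_\theta$ and $m=\|\rho\|_\infty$. Let $\varphi$ be the symmetric decreasing rearrangement of $\rho^2$ about $t=\frac12$, and set $\psi(s)=\varphi(s/2)/m^2$ on $[0,1]$. Then $\psi(0)=0$, $\psi(1)=1$ and $\int\sqrt\psi=\theta/m$. Rearrangement does not increase the Dirichlet integral (the Pólya–Szegő inequality), so

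$$3\int_0^1\rho^2\dot\rho^2\ \ge\ \frac34\int_0^1\dot\varphi^2=3m^4\int_0^1\psi'^2 .$$

We now use $\sqrt\psi\le\frac12(\psi/\sqrt s+\sqrt s)$, integrate by parts, and apply the Cauchy–Schwarz inequality:

$$\frac\theta m\ \le\ \int_0^1\psi'(s)\Big(\frac43-\sqrt s\Big)ds\ \le\ \Big(\frac12\int_0^1\psi'^2\Big)^{1/2}.$$

Therefore $\mathcal D(\rho)\ge6m^2\theta^2$, and $\mathcal E_0(\rho)\ge12\theta^2+6\theta^2=\frac32V$. ∎
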